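# Sharp Noise Exponents for Kernel-based Tracking Control under Incomplete Observations when Only the Kernel Is Lipschitz

Claude

*Autonomous unpublished manuscript*

**Abstract:** Tracking guarantees for kernel-based control often require the unknown dynamics to be Lipschitz, which a Lipschitz kernel does not ensure. This paper determines what accuracy remains achievable. The plant is a discrete-time integrator chain of order $n\ge2$, with a nonlinearity of bounded RKHS norm and no state or input constraints. Only its first state is measured, with worst-case noise of size $\bar v$. For the worst bounded Lipschitz kernel, the smallest ultimate tracking error that a deterministic controller can guarantee is $\bar v^{2^{-n}+o(1)}$ as $\bar v\to0$. For the Matérn kernel of smoothness $\nu\in[1/2,1)$ it is of order $\bar v^{1/\chi}$, where
$$\chi=1+n\gamma+\frac{2\gamma^2}{n-2\gamma},\qquad \gamma=1-\nu .$$
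The Matérn bounds match up to constants, except for a logarithmic factor when $(n,\nu)=(2,1/2)$. The upper bounds need no prior data, and the lower bounds hold even for known dynamics. Predictor feedback with the exact model guarantees only $\bar v^{\nu^n}$. The improvement comes from missing the reference on purpose, so that the noise cannot steer the state to places where the dynamics are steep.

**Key words:** Learning-based control, Matérn kernel, high-order systems, output feedback, fundamental limits

## 1 Introduction

Kernel methods are attractive for safety-critical control because they come with deterministic error bounds. If the unknown function has bounded norm in a reproducing kernel Hilbert space (RKHS) and the label noise is bounded, the prediction error can be certified at every point [2–4]. These certificates treat the argument of the function as known.

Under incomplete observations the argument is itself an estimate. Yang et al. [1] study this situation for a discrete-time integrator chain with one noisy output. They combine kernel ridge regression with an observer, and obtain ultimate bounds from a Lipschitz constant of the dynamics. Their Lemma 3 derives that constant from Lipschitz continuity of the kernel. In general, however, this hypothesis yields only a square-root modulus of continuity [5,6]. The functions in the RKHS of the smooth kernel simulated in [1] are Lipschitz, but those of the exponential kernel need not be.

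This raises a question: *if only the kernel is Lipschitz, how accurately can any controller track?* The input takes $n$ steps to reach the output, so a sensor error passes through the nonlinearity $n$ times before it can be corrected. Established limits of feedback concern the size of a Lipschitz uncertainty [7] or the data rate [8]. We know of no earlier determination of the optimal dependence on sensor noise for non-Lipschitz RKHS dynamics.

We show that the $n$ successive square roots are unavoidable for some Lipschitz kernels, but not for Matérn kernels. For the exponential kernel the optimal exponent of the noise is $2(n-1)/(n^2+n-1)$, whereas predictor feedback achieves $2^{-n}$.

Several ingredients are known: predictor feedback [9], control with any model consistent with the data [10], modification of the reference [11], and the method of conditional probabilities [12]. Sobolev functions and their flows are also known to be Lipschitz outside small sets [13,14]. Small measure is not enough here, because the noise can aim at the exceptional set. The new steps are a count of the states that the noise can reach, and a matching construction in which each steep region lets the noise reach a steeper one.

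## 2 Preliminaries

### 2.1 System Description and Objective

Let $n\ge2$ and $T>0$. The plant is that of [1]:
$$
\begin{aligned}
x_i(t_{k+1})&=x_i(t_k)+Tx_{i+1}(t_k),\qquad i=1,\dots,n-1,\\
x_n(t_{k+1})&=f(\boldsymbol x(t_k))+u(t_k),\\
y(t_k)&=x_1(t_k)+v(t_k),\qquad |v(t_k)|\le\bar v .
\end{aligned}\tag{1}
$$
The state and input are unconstrained. The reference $\boldsymbol s$ is bounded, known in advance, and satisfies the first line of (1).

**Assumption 1.** The kernel $\kappa$ on $\mathbb R^n$ is bounded and $L_\kappa$-Lipschitz in each argument, and $\|f\|_\kappa\le B$ for a known $B>0$.

A controller is a deterministic rule that computes $u(t_k)$ from $y(t_0),\dots,y(t_k)$. It may use $\kappa,B,T,\bar v$ and $\boldsymbol s$. The objective is to determine
$$
\mathcal E(\bar v)=\sup_{\boldsymbol s}\ \inf_{\text{controller}}\ \sup_{f,\ \boldsymbol x(t_0),\ v}\ \limsup_{k\to\infty}\|\boldsymbol x(t_k)-\boldsymbol s(t_k)\| .
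$$
We write $\delta=\bar v$ and take it sufficiently small. Constants $c,C,C_i>0$ depend only on $n,T,B,\kappa$ unless stated otherwise. For vectors, $|\cdot|$ is the maximum norm.

Put $p_k=x_1(t_k)$ and $q_k=s_1(t_k)$. A capital letter denotes a *window* of $n$ consecutive values, as in $P_m=(p_{m-n+1},\dots,p_m)$. The states are scaled forward differences of $p$, so $\boldsymbol x(t_k)=\boldsymbol DP_{k+n-1}$ for an invertible matrix $\boldsymbol D$. Hence (1) is equivalent to
$$
p_{m+1}=F(P_m)+a_{m+1},\qquad F=\ell+g,\qquad g=T^{n-1}f\circ\boldsymbol D. \tag{2}
$$
Here $\ell$ is a known linear form, and $a_m=T^{n-1}u(t_{m-n})$ must be chosen at time $m-n$. The ultimate tracking error is comparable to $\limsup|p_m-q_m|$. A *model* is any function $F$ obtained in this way from an $f$ with $\|f\|_\kappa\le B$.

### 2.2 Lipschitz Kernels

By the reproducing property, Assumption 1 implies that $|f|\le C$ and
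$$
|f(\boldsymbol x)-f(\boldsymbol x')|\le B\sqrt{2L_\kappa\|\boldsymbol x-\boldsymbol x'\|}. \tag{3}
$$
The main results concern the following family.

**Assumption 2.** $\kappa$ is a Matérn kernel of smoothness $\nu\in[1/2,1)$, and $\gamma=1-\nu$.

These kernels are Lipschitz, and $\nu=1/2$ is the exponential kernel. The RKHS is the Sobolev space $H=H^{\nu+n/2}(\mathbb R^n)$ with an equivalent norm [15], so $\|g\|_H\asymp\|f\|_\kappa$. Three standard facts are used.

**(S1)** Every $g\in H$ has a uniformly convergent wavelet expansion $g=\sum_{\sigma,i}c_{\sigma i}\psi_{\sigma i}$ over the scales $\sigma=1,\frac12,\frac14,\dots$, with $\sum\sigma^{-2\nu}c_{\sigma i}^2\le C\|g\|_H^2$. Here $|\psi_{\sigma i}|\le1$ and $|\nabla\psi_{\sigma i}|\le C/\sigma$. The supports lie in cubes of side $C\sigma$ that have bounded overlap at each scale [16].

**(S2)** For $r=n/\gamma$ one has $\|\nabla g\|_{L^r}\le C\|g\|_H$. For $P,P'$ in a cube $\mathbb Q$, one has $|g(P)-g(P')|\le C|P-P'|^\nu\|\nabla g\|_{L^r(\mathbb Q)}$. These are the Sobolev and Morrey inequalities [17].

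**(S3)** For fixed $\varphi\in C_c^\infty$ and $\sigma\le1$, a sum of $N$ disjointly supported translates of $\varphi(\cdot/\sigma)$ has $H$-norm at most $C_\varphi\sqrt N\sigma^{-\nu}$. This follows by interpolating between its $L^2$ and $H^{n+1}$ norms.

The next two lemmas hold under Assumption 2. The first isolates the places where a model is steep. Write $\bar\sigma=\max(\sigma,\delta)$.

**Lemma 1.** Let $F$ be a model, let $L\ge1$, and let the weights $\tau_\sigma>0$ sum to one. There are a $CL$-Lipschitz function $G$ and a set $\mathbb B$ such that $|F-G|\le CL\delta$ within distance $2\delta$ of every point outside $\mathbb B$. The set $\mathbb B$ is a union of cubes, with $N_\sigma$ cubes of side $C\bar\sigma$ for each scale $\sigma$, and
$$
\sum_\sigma N_\sigma(L\tau_\sigma\bar\sigma)^2\sigma^{-2\nu}\le C. \tag{4}
$$

*Proof.* Call a term in (S1) heavy if $|c_{\sigma i}|>L\tau_\sigma\bar\sigma$, and light otherwise. Let $\mathbb B$ be the union of the supporting cubes of the heavy terms, each enlarged by $2\delta$. Then (S1) gives (4).

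Let $G$ be $\ell$ plus the light terms with $\sigma\ge\delta$. Each such scale adds at most $CL\tau_\sigma$ to the Lipschitz constant. Within $2\delta$ of a point outside $\mathbb B$ the heavy terms vanish, and the light terms with $\sigma<\delta$ sum to at most $CL\delta$ in absolute value. ∎

**Lemma 2.** There is a constant $M$ with the following property. For every model $F$ and every cube of side $2$, all but a fraction $\frac12(n+1)^{-n}$ of the points $Z\in\delta\mathbb Z^n$ in the cube are *regular*, meaning that
$$
|F(P)-F(P')|\le MR^\gamma|P-P'|^\nu\quad\text{whenever } R\ge\delta\text{ and }|P-Z|,|P'-Z|\le R. \tag{5}
$$

*Proof.* Suppose that $\int_{|P-Z|\le R}|\nabla g|^r>tR^n$ for some $R\ge\delta$. Then the Hardy–Littlewood maximal function of $|\nabla g|^r$ exceeds $ct$ on the lattice cell of $Z$. By the weak-type maximal inequality and (S2), there are at most $C/(t\delta^n)$ such points $Z$. Take $t$ to be a large constant. At every other point, (S2) gives (5) for $g$. For $\ell$, use $|P-P'|\le(2R)^\gamma|P-P'|^\nu$. ∎

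## 3 Learning-based Control with Lipschitz Kernels

### 3.1 Data Acquisition and Analysis

Let $[\cdot]$ denote rounding to $\delta\mathbb Z$. The controller uses only the rounded measurements $y_k=[y(t_k)]$, which satisfy $|y_k-p_k|\le2\delta$, and it applies inputs $a_m\in\delta\mathbb Z$. Its data are the pairs $(Y_m,\,y_{m+1}-a_{m+1})$.

**Definition 1.** A model $\hat F$ *explains* a pair $(Y,z)$ if $|\hat F(P)-z|\le2\delta$ for some $P$ with $|P-Y|\le2\delta$.

The true model explains every observed pair. Given a model $\hat F$ at time $k$, define predictions by $\hat y_{j|k}=y_j$ for $j\le k$, and by
$$
\hat y_{j+1|k}=[\hat F(\hat Y_{j|k})]+a_{j+1},\qquad k\le j<k+n.
$$
For a *target* $\tilde q_{k+n}\in\delta\mathbb Z$, the control law is
$$
a_{k+n}=\tilde q_{k+n}-[\hat F(\hat Y_{k+n-1|k})]. \tag{6}
$$
Thus $\hat y_{m|m-n}=\tilde q_m$.

> **Algorithm 1** (Data acquisition and control). Start with any model, and apply zero input before time $n-1$. At each time $k\ge n-1$:
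> 1. Store the newest pair, if one is available.
> 2. If $\hat F$ does not explain it, replace $\hat F$ by any model that explains all stored pairs, and restart the target selection.
> 3. Select a target with $|\tilde q_{k+n}-q_{k+n}|\le1$ and apply (6).

**Lemma 3.** Under Assumption 1, the model is replaced $O(\delta^{-n-1})$ times. The implied constant may depend on $\sup|q_m|$.

*Proof.* The measured and predicted sequences both satisfy $y_{j+1}=\ell(Y_j)+a_{j+1}+O(1)$. After $n$ steps they differ by $O(1)$, so $|y_m-q_m|\le C$ for $m\ge2n-1$. Apart from the first $O(n)$, all pairs therefore lie in a fixed bounded part of $\delta\mathbb Z^{n+1}$. Each replacement is caused by a pair that has not occurred before. ∎

We call the last model *final*. Suppose that $\tilde q_m$ was selected under the final model, and let $k\ge m-n$. The sequences $\hat y_{\cdot|k}$ and $\hat y_{\cdot|m-n}$ agree up to index $m-n$. Up to index $m$ they have the same inputs, and $\hat F$ explains all their pairs. Their gap
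$$D_j=\delta+\max_{i\le j}|\hat y_{i|k}-\hat y_{i|m-n}|$$
therefore satisfies
$$
D_{m-n}=\delta,\qquad D_{j+1}\le5D_j+|\hat F(P)-\hat F(P')|\quad(m-n\le j<m). \tag{7}
$$
Here $P,P'$ lie within $2\delta$ of $\hat Y_{j|k},\hat Y_{j|m-n}$, respectively, so $|P-P'|\le4D_j$. This already settles the general case.

**Theorem 1.** Under Assumption 1, $\mathcal E(\bar v)\le C\bar v^{2^{-n}}$. For every $n\ge2$ and $T>0$ there is a bounded Lipschitz kernel for which $\mathcal E(\bar v)=\bar v^{2^{-n}+o(1)}$.

*Proof.* Take $\tilde q_m=[q_m]$. By (3) and (7), $D_{j+1}\le C(D_j+\sqrt{D_j})$. Iterating $n$ times gives the upper bound.

For the lower bound let $b=625$ and $\alpha\in(1/2,3/4]$. Constants may now depend on $\alpha$. The Weierstrass function $W(t)=\sum_{j\ge1}b^{-\alpha j}\cos(b^jt)$ has oscillation comparable to $|I|^\alpha$ on every short interval $I$. The upper estimate is its usual Hölder bound. For the lower estimate, move from a point of $2\pi b^{-j}\mathbb Z$ by $\pi b^{-j}$. The $j$th term falls by $2b^{-\alpha j}$, the later terms do not rise, and the earlier terms change in total by at most $\pi b^{-\alpha j}/(b^{1-\alpha}-1)<b^{-\alpha j}$.

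Let $\zeta(\boldsymbol x)$ be the last entry of $\boldsymbol D^{-1}\boldsymbol x$, and set
$$
\kappa(\boldsymbol x,\boldsymbol x')=\sum_{j\ge1}j^{-2}b^{-j}\big(1+\cos(b^j\zeta(\boldsymbol x-\boldsymbol x'))\big).
$$
This kernel is bounded and Lipschitz, and $\|W\circ\zeta\|_\kappa^2\le\sum_j j^2b^{(1-2\alpha)j}<\infty$. Let $f$ be a positive multiple of $W\circ\zeta$ of norm at most $B$.

Fix a reference and a controller. Consider the initial windows $P_{n-1}=(0,\dots,0,\xi)$ with $\xi\in J_{n-1}=[0,\delta]$. We construct nested closed intervals $J_k$ on which $p_k$ has oscillation exactly $\delta$ and every earlier $p_j$ has oscillation at most $\delta$.

All $\xi\in J_k$ can be given the same measurements up to time $k$, and so they receive the same inputs up to $a_{k+n}$. By induction on $i\le n$, the oscillation of $p_{k+i}$ on $J_k$ is comparable to $\delta^{\alpha^i}$, because the contribution of $\ell$ is of lower order. Some $\xi^*\in J_k$ therefore has $|p_{k+n}-q_{k+n}|\ge c\delta^{\alpha^n}$. Choose $J_{k+1}\subset J_k$ containing $\xi^*$ so that $p_{k+1}$ has oscillation $\delta$ on it. There $p_{k+n}$ varies by only $O(\delta^{\alpha^{n-1}})$.

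A point common to all the $J_k$ has ultimate error at least $c\delta^{\alpha^n}/2$. Since $\alpha$ may be arbitrarily close to $1/2$, the result follows. ∎

The function in this proof is rough everywhere. Lemma 1 shows that a Matérn model can be steep only on a sparse set, and the controller can exploit this.

### 3.2 Tracking Control with Performance Guarantee

Assumption 2 is in force from now on. For a tolerance $\varepsilon$ and a parameter $K>0$, put
$$
L=K\varepsilon^{-\gamma},\qquad h=L^{n-1}\delta,\qquad\rho=L^n\delta .
$$
A model can have slope of order $L$ throughout a cube of side $\varepsilon$. The noise then grows to $h$ in $n-1$ steps and to $\rho$ in $n$ steps. Both the upper and the lower bound are governed by
$$
\Xi=\Big(\frac\rho\varepsilon\Big)^nL^{-2}h^{-2\gamma}
=K^{n^2-2\gamma(n-1)-2}\Big(\frac{\delta}{\varepsilon^\chi}\Big)^{n-2\gamma},
\qquad\chi=1+n\gamma+\frac{2\gamma^2}{n-2\gamma}. \tag{8}
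$$
By (S3), $1/\Xi$ bounds, up to a constant, the squared norm needed to fill that cube with bumps of slope $L$, width $h$ and spacing $\rho$.

Below, $K$ is fixed and $\varepsilon=\delta^{1/\chi+o(1)}$. Since $\chi>1+n\gamma$, we have $L\to\infty$ and $\delta\ll h\ll\rho\ll\varepsilon\ll1$. The constants $C,C_i$ do not depend on $K$ or $\varepsilon$.

After each restart, renumber time so that the first new target is $\tilde q_1$. Let $m_0=\lceil\log(1/\delta)\rceil$. The target $\tilde q_j$ is taken from the set $\mathbb T_j$ of points of $\delta\mathbb Z$ within distance $1$ of $q_j$ if $j\le m_0$, and within distance $\varepsilon$ of $q_j$ if $j>m_0$. The wider initial sets let the plant escape from steep regions.

**Lemma 4.** Suppose that the model is final and the target windows $\tilde Q_m$ are regular for $n\le m\le m_0$. Then $|\hat y_{m|k}-\tilde q_m|\le C_0\delta$ for $m_0/2\le m\le m_0$ and all $k\ge m-n$.

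*Proof.* Let $R_m=\delta+\max_{k\ge m-n}|\hat y_{m|k}-\tilde q_m|$. By (3) and (7), $R_m\le C$. For $2n\le m\le m_0$, put $R=\max_{m-2n<j<m}R_j$.

In (7), the points $P,P'$ lie within $3R$ of $\tilde Q_j$, and $D_j\le2R$. Hence (5) gives $D_{j+1}/R\le C(D_j/R)^\nu$. After $n$ steps, $R_m\le CR(\delta/R)^{\nu^n}$, that is,
$$
\log(R_m/\delta)\le C+(1-\nu^n)\max_{m-2n<j<m}\log(R_j/\delta).
$$
It follows that $\log(R_m/\delta)\le C+C(1-\nu^n)^{m/(2n)}\log(1/\delta)$, which is bounded for $m\ge m_0/2$. ∎

Apply Lemma 1 to the current model $\hat F$, with weights specified in Lemma 5 below. The function $[G]$ is $CL$-Lipschitz on $\delta\mathbb Z^n$. Any lattice sequence can be written as
$$
y_j=[G(Y_{j-1})]+a_j+w_j, \tag{9}
$$
which defines its *residuals* $w_j$. If $Y_{j-1}\notin\mathbb B$ and $\hat F$ explains $(Y_{j-1},y_j-a_j)$, then Lemma 1 gives
$$
w_j\in\mathbb W:=\delta\mathbb Z\cap[-C_1L\delta,C_1L\delta]. \tag{10}
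$$
Choose $C_2$ so that two solutions of (9), with the same starting window, the same inputs and residuals in $\mathbb W$, differ by at most $C_2\rho$ after $n$ steps.

Fix $m\ge n$. The first entry of $\tilde Q_m$ is selected at time $m-2n+1$. Starting from the measurements and pending inputs known at that time, simulate (9) in closed loop with (6). Use candidate targets $Z\in\mathbb T_{m-n+1}\times\dots\times\mathbb T_m$ and residuals $\boldsymbol w=(w_{m-2n+2},\dots,w_m)\in\mathbb W^{2n-1}$. Denote the resulting window with last index $m$ by $\Phi_m(Z,\boldsymbol w)$.

**Definition 2.** The candidate $Z$ is *forbidden* for window $m$ if at least one of the following holds:

- (a) some $\boldsymbol w$ gives both $\Phi_m(Z,\boldsymbol w)\in\mathbb B$ and $|\Phi_m(Z,\boldsymbol w)-Z|\le C_2\rho$;
- (b) $Z$ is within $C_0\delta$ of a point of $\mathbb B$;
- (c) $m\le m_0$ and $Z$ is not regular.

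Put $\lambda=\log(1/\delta)$ if $(n,\nu)=(2,1/2)$, and $\lambda=1$ otherwise.

**Lemma 5.** There are weights $\tau_\sigma$ and constants $K,K'$ such that, for $\varepsilon=K'(\lambda^2\delta)^{1/\chi}$, the fraction of forbidden candidates is less than $(n+1)^{-n}$. This holds for every model, history and $m\ge n$.

*Proof.* Draw $Z$ uniformly. We first show that, if $\mathbb B$ is replaced by one cube of side $C\sigma$ with $\sigma\ge\delta$, then (a) and (b) have probability at most $C\Pi(\sigma)$, where
$$
\Pi(\sigma)=\begin{cases}
(\rho/\varepsilon)^n(\sigma/h)^{n-1},&\delta\le\sigma\le h,\\
(\rho/\varepsilon)^n,&h\le\sigma\le\rho,\\
(\sigma/\varepsilon)^n,&\rho\le\sigma\le\varepsilon,\\
1,&\sigma\ge\varepsilon .
\end{cases}
$$
For (b) this follows from $\Pi(\sigma)\ge\min\{1,(\sigma/\varepsilon)^n\}$. Event (a) places $Z$ within $C_2\rho$ of the cube, which settles the case $\sigma\ge h$.

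Let $\delta\le\sigma\le h$. For fixed $\boldsymbol w$, the $i$th entry of $\Phi_m(Z,\boldsymbol w)$ is the $i$th entry of $Z$ plus a function of the earlier entries of $Z$. Conditioning successively, $\Phi_m(Z,\boldsymbol w)$ lies in a given cube of side $C\sigma$ with probability at most $C(\sigma/\varepsilon)^n$.

It remains to count the residual vectors. Keep the first $n-1$ residuals exact. Because the measurements are rounded, this leaves only $CL^{n-1}$ possibilities. Together with $Z$, these residuals determine all inputs up to $a_m$. With the inputs fixed, a change in $w_{m-i}$, $0\le i<n$, is amplified in $\Phi_m$ by at most $CL^i$. We may therefore replace $w_{m-i}$ by a point of a $\sigma L^{-i}$-net of $\mathbb W$, which moves $\Phi_m$ by at most $C\sigma$ for every $Z$. This net needs at most
$$
C\min\{L,\max(1,L^{i+1}\delta/\sigma)\}=C\,\frac{\max(1,L^{i+1}\delta/\sigma)}{\max(1,L^i\delta/\sigma)}
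$$
points. The product over $i$ telescopes to $C\rho/\sigma$. By the union bound, (a) has probability at most $CL^{n-1}(\rho/\sigma)(\sigma/\varepsilon)^n=C\Pi(\sigma)$.

Now define
$$
\omega_\sigma=\frac{\Pi(\bar\sigma)\sigma^{2\nu}}{(L\bar\sigma)^2},\qquad S=\sum_\sigma\sqrt{\omega_\sigma},\qquad\tau_\sigma=\frac{\sqrt{\omega_\sigma}}{S}.
$$
By (4), the probability of (a) or (b) for the whole set $\mathbb B$ is at most $C\sum_\sigma N_\sigma\Pi(\bar\sigma)\le CS^2$.

The function $\sigma\mapsto\omega_\sigma$ is continuous. On the five ranges separated by $\delta<h<\rho<\varepsilon$, it is a power function with the respective exponents
$$2\nu,\qquad n-1-2\gamma,\qquad-2\gamma,\qquad n-2\gamma,\qquad-2\gamma .$$
The second exponent is positive unless $(n,\nu)=(2,1/2)$, in which case it is zero. The peak values are $\omega_h=\Xi$ and $\omega_\varepsilon=K^{-2}$. Summing over dyadic scales gives $S^2\le C(K^{-2}+\lambda^2\Xi)$.

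Choose $K$ large, and then $K'$ large. By (8), the probability of (a) or (b) falls below $\frac12(n+1)^{-n}$. Lemma 2 bounds the probability of (c). ∎

**Theorem 2.** Let $n\ge2$ and let Assumptions 1 and 2 hold. For every bounded reference and all sufficiently small $\bar v$, there is a deterministic target selection with which Algorithm 1 guarantees
$$
\limsup_{k\to\infty}\|\boldsymbol x(t_k)-\boldsymbol s(t_k)\|\le C(\lambda^2\bar v)^{1/\chi}
$$
for every admissible $f$, initial state and noise sequence. Here $\lambda=1$, except that $\lambda=\log(1/\bar v)$ when $(n,\nu)=(2,1/2)$.

*Proof.* We first define the selection. The target $\tilde q_j$ belongs to at most $n$ windows, those with $\max(n,j)\le m<j+n$. Their forbidden sets are known when $\tilde q_j$ is selected, because $m-2n+1\le j-n$. For each of these windows, consider the conditional probability of being forbidden, given the targets already selected, with the remaining targets drawn uniformly.

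By Markov's inequality, at most a fraction $1/(n+1)$ of the values in $\mathbb T_j$ raise this probability by a factor greater than $n+1$. Select the smallest value that does so for none of the windows. Once all entries of a window are selected, Lemma 5 shows that its conditional probability is below one. It is therefore zero, and no $\tilde Q_m$ is forbidden.

By Lemma 3, we may assume that the model is final. We claim that, for $m\ge m_0-2n$,
$$
\hat Y_{m|k}\notin\mathbb B\quad\text{and}\quad|\hat Y_{m|k}-\tilde Q_m|\le C_2\rho\qquad\text{for all }k\ge m-n. \tag{11}
$$
For $m\le m_0$, this follows from Lemma 4 and the exclusion of (b) and (c).

Let $m>m_0$, assume (11) for the preceding indices, and fix $k\ge m-n$. By (10), the residuals of $\hat y_{\cdot|k}$ with indices $m-2n+2,\dots,m$ form a vector $\boldsymbol w\in\mathbb W^{2n-1}$. The same is true of $\hat y_{\cdot|m-n}$. The two sequences agree up to index $m-n$, and the second ends at $\tilde q_m$. Hence $|\hat y_{m|k}-\tilde q_m|\le C_2\rho$. The other entries of the window satisfy this bound by (11) at $m-1$.

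The first $n-1$ entries of $\boldsymbol w$ are residuals of the measured sequence. The simulation that defines $\Phi_m$ therefore generates the inputs actually applied, and so $\hat Y_{m|k}=\Phi_m(\tilde Q_m,\boldsymbol w)$. Since (a) is excluded, this window lies outside $\mathbb B$. This proves (11).

Taking $k=m>m_0$ gives $|p_m-q_m|\le2\delta+C_2\rho+\varepsilon\le2\varepsilon$. ∎

**Remark 1.** The theorem concerns achievable accuracy. We make no claim that the model and the targets can be computed efficiently.

### 3.3 Optimality of the Guarantee

As in data-rate arguments [8], the lower bound maintains an interval of indistinguishable trajectories. The nonlinearity has steep spots on nested grids, and the slopes are larger on the coarser grids. Passing through one spot stretches the interval enough to reach the next grid, whatever input is applied.

**Theorem 3.** Let $n\ge2$, let Assumption 2 hold, and let $\boldsymbol s=0$. For all sufficiently small $\bar v$ there is an $f$ with $\|f\|_\kappa\le B$ with the following property. For every deterministic controller, even one that knows $f$, some initial state and admissible noise sequence give
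$$\limsup_{k\to\infty}|x_1(t_k)|\ge c\,\bar v^{1/\chi}.$$

*Proof.* **Step 1: the nonlinearity.** Let $\varepsilon=K'\delta^{1/\chi}$, where now $K$ and $K'$ will be small. Put
$$
\Lambda_m=2^mL,\qquad h_m=\Lambda_m^{n-1}\delta,\qquad\rho_m=\Lambda_m^n\delta,
$$
and let $m_*$ be the largest $m$ with $\rho_m\le\varepsilon$. Since $\chi-1\le\gamma(n+1)$, for fixed $K,K'$ we have
$$
\Lambda_{m_*}\le(\varepsilon/\delta)^{1/n}=O(L^{1+1/n})=o(L^2),\qquad m_*=O(\log L). \tag{12}
$$

Choose a smooth function $\eta$ with $\eta(t)\ge t$ and $0\le\eta'\le1$, equal to $2\sqrt n$ for $t\le\sqrt n$ and to $t$ for $t\ge3\sqrt n$. Set $\psi(P)=P^{(n)}/\eta(\|P\|_2)$, where $P^{(n)}$ is the last entry of $P$. Then $\nabla\psi$ is bounded, $\partial_n\psi\ge0$ everywhere, and $\partial_n\psi=1/(2\sqrt n)$ on $[-1,1]^n$. For $\|P\|_2\ge3\sqrt n$, the function $\psi$ is homogeneous of degree zero.

For $n\le m\le m_*$, let $\mathbb G_m=\rho_{m-n}\mathbb Z^n\cap[-\varepsilon,\varepsilon]^n$. Let $b_m$ be the largest number of the form $2^ih_m$ with $6\sqrt n\,b_m<\rho_{m-n}$, so that $b_m\asymp\rho_m$. With $A=2^{2n+5}\sqrt n$, define
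$$
g_m(P)=A\rho_m\sum_{Z\in\mathbb G_m}\Big(\psi\Big(\frac{P-Z}{h_m}\Big)-\psi\Big(\frac{P-Z}{b_m}\Big)\Big).
$$
The summands have disjoint supports. Each telescopes into dyadic dilates of $\psi-\psi(\cdot/2)\in C_c^\infty$, so (S3) gives
$$\|g_m\|_H\le C\rho_m(\varepsilon/\rho_m)^{n/2}h_m^{-\nu}.$$
Because $n\ge2$, these bounds decrease geometrically in $m$. Their sum is at most $C\Xi^{-1/2}$.

Let $g_0(P)=ALP^{(n)}\phi(P/\varepsilon)$, where $\phi\in C_c^\infty$ equals one on $[-1,1]^n$. By (S3), $\|g_0\|_H\le CK$. Set
$$g=g_0+\sum_{m=n}^{m_*}g_m+\vartheta e^{-\|P\|_2^2}.$$
Take $K$ small, then $K'$ small, and then $\vartheta$ small. By (8), the corresponding $f$ has norm at most $B$. We also choose $\vartheta$ so that $\partial_1F\ne0$ almost everywhere. This excludes only countably many values, since the zero sets for different $\vartheta$ are disjoint outside $\{P^{(1)}=0\}$.

Each $g_m$ satisfies $\partial_ng_m\ge-C$ and $|\nabla g_m|\le C\Lambda_m$. Put $L_0=2^{n+2}\Lambda_n$. By (12), on $[-\varepsilon,\varepsilon]^n$ we have
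$$
|\nabla F|=o(L^2),\qquad\partial_nF\ge2L_0,\qquad\partial_nF\ge2^{n+3}\Lambda_m\ \text{ within distance }h_m\text{ of }\mathbb G_m. \tag{13}
$$

**Step 2: forcing one large error.** Fix a controller. Consider a measurement record up to time $k$ and a nonempty open set $U$ of initial states, all consistent with the record under noise strictly smaller than $\delta$. We show that some state in $U$ has a continuation, also with noise strictly smaller than $\delta$, such that $|p_j|>\varepsilon$ for some $j>k$.

Suppose not. Then every such continuation stays in $[-\varepsilon,\varepsilon]$ after time $k$. The record fixes the inputs up to $a_{k+n}$. Each step of (2) acts on windows with Jacobian determinant $\pm\partial_1F$, which is nonzero almost everywhere. The set of possible windows $P_{k+n}$ therefore has interior points. It contains an arbitrarily short segment in the direction $(L_0^{1-n},\dots,L_0^{-1},1)$, which we parametrize by $\xi\in J$.

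Write $d_j=\partial p_j/\partial\xi$. As long as the inputs do not depend on $\xi$, (13) gives inductively
$$
d_{j+1}\ge\big(\partial_nF(P_j)-n|\nabla F(P_j)|/L_0\big)d_j\ge\tfrac12\partial_nF(P_j)\,d_j\ge L_0d_j>0. \tag{14}
$$
We keep the inputs independent of $\xi$ by shrinking $J$. Whenever the interval $p_{j-n+1}(J)$ has length at most $\delta$, report its midpoint as the measurement at time $j-n+1$. Then $a_{j+1}$ is the same for all $\xi\in J$.

By (14), this condition holds as long as $p_j(J)$ has length at most $h_0$, and that length grows geometrically. When it first exceeds $h_0$, shrink $J$ so that it equals $h_0$, and renumber this index as $0$.

We continue for $m=0,\dots,m_*$ with the following invariant. The interval $p_m(J)$ has length $h_m$, and for $1\le i\le m$,
$$p_i(J)\subset[z_i,z_i+h_i]\quad\text{for some }z_i\in\rho_i\mathbb Z\cap[-\varepsilon,\varepsilon].$$
For $n\le i\le m$, the invariant places $P_i$ within $h_i$ of $\mathbb G_i$. For $i<n$, we have $L_0\ge2^{n+2}\Lambda_i$. In both cases (13) shows that the gain in (14) from index $i$ to $i+1$ is at least $2^{n+2}\Lambda_i$.

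In particular, each of the $n-1$ gains preceding index $m$ is at least $\Lambda_m$. Thus $p_{m-n+1}(J)$ has length at most $h_m/\Lambda_m^{n-1}=\delta$, and $a_{m+1}$ is common to all $\xi\in J$. The interval $p_{m+1}(J)$ then has length at least
$$2^{n+2}\Lambda_mh_m=4\rho_{m+1}.$$
If $m<m_*$, shrink $J$ so that $p_{m+1}(J)=[z,z+h_{m+1}]$ with $z\in\rho_{m+1}\mathbb Z$. This restores the invariant. If $m=m_*$, the length exceeds $4\varepsilon$, which is a contradiction.

**Step 3: repetition.** Extend the record found in Step 2 beyond the time of the large error. With this record fixed, the inputs are fixed. By continuity, there is an open ball $U'$ with $\overline{U'}\subset U$ on which the noise remains strictly smaller than $\delta$ and the error still exceeds $\varepsilon$.

Start from the record $y(t_0)=0$ and a small ball around the origin, and repeat Step 2 indefinitely. A point common to the nested balls, together with the limiting record, gives admissible noise and $|p_j|>\varepsilon$ for infinitely many $j$. ∎

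Theorems 2 and 3 give
$$\mathcal E(\bar v)\asymp\bar v^{1/\chi}\qquad\text{for }(n,\nu)\ne(2,1/2).$$
In the remaining case they give $c\,\bar v^{2/5}\le\mathcal E(\bar v)\le C\bar v^{2/5}\log^{4/5}(1/\bar v)$.

## 4 Comparison

We compare this rate with two controllers that aim at the reference itself. Let Assumption 2 hold and $\boldsymbol s=0$, and give both controllers the exact model.

**The observer-based law.** We use the notation of [1], with stabilizing gains $\boldsymbol\phi,\boldsymbol\theta$. Without noise, the tracking and observation errors satisfy
$$
\boldsymbol e^+=(\boldsymbol A+\boldsymbol b\boldsymbol\phi^T)\boldsymbol e+\boldsymbol b(\boldsymbol\phi^T\hat{\boldsymbol e}+d),\qquad
\hat{\boldsymbol e}^+=(\boldsymbol A+\boldsymbol\theta\boldsymbol c^T)\hat{\boldsymbol e}-\boldsymbol bd,
$$
where $d=f(\boldsymbol e)-f(\boldsymbol e+\hat{\boldsymbol e})$. For constant $d>0$, these equations have an equilibrium proportional to $d$, with $\hat{\boldsymbol e}\ne0$. If $1$ is not an eigenvalue of $\boldsymbol A+\boldsymbol b\boldsymbol\phi^T+\boldsymbol\theta\boldsymbol c^T$, then also $\boldsymbol e\ne0$.

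Let $f$ be a bump of height $d$ and radius $\|\hat{\boldsymbol e}\|/2$ centered at $\boldsymbol e$. It realizes this value of $d$, and its norm is $O(d^\gamma)$ by (S3). For such gains and any $B>0$, the worst-case error therefore does not tend to zero with the noise.

**Predictor feedback.** Consider (6) without rounding and with $\tilde q_m=0$. Applying the Hölder bound in (S2) $n$ times gives an error $O(\delta^{\nu^n})$.

This order is attained. Put $\delta_0=\delta$ and $\delta_{j+1}=c\delta_j^\nu$. Using $n$ disjoint bumps of radii $\delta_j/2$, arrange that $F(0)=0$ and
$$F(0,\dots,0,\delta_0,\dots,\delta_j)=\delta_{j+1},\qquad0\le j<n.$$
By (S3), the norm is at most $B$ when $c$ and $\delta$ are small. With the plant at rest, one noise pulse of size $\delta$ at time $k$ gives $a_{k+n}=-\delta_n$, and hence $p_{k+n}=-\delta_n$. If no further noise occurs, the plant returns to rest in finite time, so the pulse can be repeated. The worst-case ultimate error is therefore of order $\delta^{\nu^n}$.

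This is always worse than the optimum, since $\nu^{-n}\ge1+n\gamma+3\gamma^2>\chi$. For the exponential kernel, the exponents of $\bar v$ are as follows. A larger exponent means a smaller error.

| Order $n$ | 2 | 3 | 4 | 10 |
|---|---|---|---|---|
| Predictor feedback, $f$ known | $1/4$ | $1/8$ | $1/16$ | $1/1024$ |
| Optimal, $f$ known or unknown | $2/5$ | $4/11$ | $6/19$ | $18/109$ |

## 5 Conclusion

For an integrator chain observed through one noisy output, a Lipschitz kernel does not in general permit an ultimate tracking error proportional to the noise. The optimal exponent is $2^{-n}$ for the worst bounded Lipschitz kernel and $1/\chi$ for Matérn kernels with $1/2\le\nu<1$. Neither exponent improves when the dynamics are known. In the Matérn case, small deliberate shifts of the reference turn an exponent that decays exponentially in the order into one that decays like $1/n$. The exact logarithmic factor for $(n,\nu)=(2,1/2)$ remains open.

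## References

[1] Z. Yang, X. Dai, W. Yang, B. İlgen, A. Anžel, and G. Hattab, "Kernel-based learning for safe control of discrete-time unknown systems under incomplete observations," arXiv preprint, May 2024.

[2] E. T. Maddalena, P. Scharnhorst, and C. N. Jones, "Deterministic error bounds for kernel-based learning techniques under bounded noise," *Automatica*, vol. 134, 2021.

[3] A. Lahr, A. Scampicchio, J. Köhler, and M. N. Zeilinger, "Optimal uncertainty bounds for multivariate kernel regression under bounded noise: A Gaussian process-based dual function," arXiv:2603.16481, 2026.

[4] W. Wang and C. N. Jones, "Robust error bounds for vector-valued kernel ridge regression," arXiv:2609.19443, 2026.

[5] K. Hashimoto, A. Saoud, M. Kishida, T. Ushio, and D. V. Dimarogonas, "Learning-based symbolic abstractions for nonlinear control systems," *Automatica*, vol. 146, 2022.

[6] C. Fiedler, "Lipschitz and Hölder continuity in reproducing kernel Hilbert spaces," arXiv:2310.18078, 2023.

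[7] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[8] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

[9] I. Karafyllis and M. Krstic, "Robust predictor feedback for discrete-time systems with input delays," arXiv:1212.0767, 2012.

[10] D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," in *Proc. AISTATS*, 2021.

[11] E. Garone, S. Di Cairano, and I. Kolmanovsky, "Reference and command governors for systems with constraints: A survey on theory and applications," *Automatica*, vol. 75, 2017.

[12] P. Erdős and J. L. Selfridge, "On a combinatorial game," *J. Combin. Theory Ser. A*, vol. 14, 1973.

[13] E. Acerbi and N. Fusco, "Semicontinuity problems in the calculus of variations," *Arch. Ration. Mech. Anal.*, vol. 86, 1984.

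[14] G. Crippa and C. De Lellis, "Estimates and regularity results for the DiPerna–Lions flow," *J. Reine Angew. Math.*, vol. 616, 2008.

[15] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2004.

[16] Y. Meyer, *Wavelets and Operators*. Cambridge University Press, 1992.

[17] R. A. Adams and J. J. F. Fournier, *Sobolev Spaces*, 2nd ed. Academic Press, 2003.
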